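# Non-Existence of the Asymptotic Average Inter-Event Time in Planar Systems under Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether the average inter-event time converges in planar linear systems under the relative threshold rule with parameter σ. Let κ = max(‖A‖, ‖A_c‖)‖A_c⁻¹‖, where A and A_c are the open-loop and closed-loop matrices. We first show that if σκ ≤ 1/4, then the angle map is a diffeomorphism and the average converges for every initial state. We then show that the order of this condition is optimal. For every controllable planar plant and every sufficiently small σ, there are uncountably many gains, with σκ bounded by a constant of the plant, for which the average diverges for Lebesgue-almost every initial state. These gains satisfy the usual Lyapunov design condition, and the inter-event time function is analytic. Finally, for a pair of integrators and every σ ∈ (0,1), we obtain gains for which the upper limit of the average exceeds σ⁻³ times its lower limit, almost everywhere. The gains come from a Baire category argument and are not explicit.

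## 1. Introduction

The resource usage of an event-triggered controller is usually reported as an average inter-event time. This number is used to compare the controller with periodic sampling and to allocate bandwidth on a shared channel. Both uses presume that the running average has a limit, at least for typical initial states. Planar linear systems are the setting in which this presumption is best supported. In this paper we determine, up to a constant factor, how ill-conditioned a planar loop must be for it to fail.

### 1.1 Literature review

The relative threshold rule and its Lyapunov design are due to Tabuada [1]. Reference [2] reports periodic and chaotic patterns of inter-event times. Postoyan, Sanfelice and Heemels [3] show that, for a fixed planar loop and a sufficiently small threshold, the inter-event times are eventually nearly constant or nearly periodic.

Rajan and Tallapragada [4] reduce the planar problem to a circle map, the *angle map*. They show that the average inter-event time converges for all initial states if this map is continuous with at most one periodic orbit, or is an orientation-preserving homeomorphism. In their examples, the latter property is checked by plotting. For a general continuous angle map, they obtain convergence almost everywhere with respect to an ergodic invariant measure, which may be supported on finitely many angles.

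Gleizer and Mazo [5] give a numerical example of a chaotic angle map with σ = 0.6. They work with upper and lower limits of the average, which they estimate for periodic event-triggered control using finite abstractions. To our knowledge, it has not been known whether these limits can differ on a set of initial states of positive Lebesgue measure.

In one-dimensional dynamics, Hofbauer and Keller [6, 7] constructed quadratic maps whose time averages diverge almost everywhere, building on work of Johnson [8]. Talebi [9] obtained such results for rational maps by a Baire category argument.

### 1.2 Contributions

We prove three results for the relative threshold rule.

1. If σκ ≤ 1/4, the homeomorphism assumption of [4] holds, and the average exists for every initial state (Theorem 2).
2. For every controllable planar plant and every small σ, there are gains with σκ ≤ C that meet the design condition of [1] and for which the average fails to exist almost everywhere (Theorem 6). The constant C depends on the plant.
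3. For a pair of integrators and any σ ∈ (0,1), there are gains for which the average oscillates between a value below 2 and nearly the largest inter-event time, which exceeds 2.5σ⁻³ (Theorem 9). If the plant may also be chosen, the ratio of the two limits is unbounded for each σ (Corollary 10).

Thus the invariant measure in the almost-everywhere result of [4] cannot be replaced by Lebesgue measure, even for analytic angle maps. There is no conflict with [3], since our gains depend on σ. Rather, the small-threshold regime cannot extend beyond the order 1/κ uniformly in the gain.

The mechanism of divergence is that of [6], and we organize it as in [9]. Our contribution is to realize it in event-triggered loops, globally in the initial state and at the optimal scale. We do not claim that the exceptional gains have positive measure. The results of [10] suggest that they do not.

### 1.3 Organization

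Section 2 sets up the problem, and Section 3 gives the sufficient condition for convergence. Section 4 proves a divergence criterion for interval maps. Sections 5 and 6 apply it to general plants and to a pair of integrators, respectively. Section 7 gives examples and Section 8 concludes.

### 1.4 Notation

We write ‖·‖ for the Euclidean norm and the induced matrix norm, adj for the adjugate, and $x_\theta=[\cos\theta\ \ \sin\theta]^T$. The $n$-th iterate of $f$ is $f^n$. "Almost every" (a.e.) refers to Lebesgue measure.

## 2. Problem Setup

### 2.1 System dynamics and triggering rule

Consider the planar system
$$\dot x(t)=Ax(t)+BKx(t_k),\qquad t\in[t_k,t_{k+1}),$$
with $A_c:=A+BK$ Hurwitz. For $\sigma\in(0,1)$, the event times are
$$t_{k+1}=\min\{t>t_k:\|x(t)-x(t_k)\|=\sigma\|x(t)\|\}.\tag{1}$$
Between events,
$$x(t_k+\tau)=G(\tau)x(t_k),\qquad G(\tau)=I+E(\tau)A_c,\qquad E(\tau)=\int_0^\tau e^{At}\,dt.$$
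All our counterexamples satisfy the design condition of [1]:

**(D)** $2\sigma\|PBK\|<1$, where $PA_c+A_c^TP=-I$.

Under (D), $\frac{d}{dt}x^TPx\le-(1-2\sigma\|PBK\|)\|x\|^2$, so the origin is exponentially stable.

### 2.2 Objective

Following [4], let $\tau_s(\theta)$ be the inter-event time when $x(t_k)=x_\theta$, and let $\phi(\theta)=\arg(G(\tau_s(\theta))x_\theta)$ be the angle map. By (1), we may take
$$|\phi(\theta)-\theta|\le\arcsin\sigma.\tag{2}$$
Both $\tau_s$ and $\phi(\theta)-\theta$ have period $\pi$. Put $\tau_{\max}=\sup\tau_s$. Let $\tau_-(\theta)$ and $\tau_+(\theta)$ be the lower and upper limits, as $n\to\infty$, of
$$\frac{t_n-t_0}{n}=\frac1n\sum_{k=0}^{n-1}\tau_s(\phi^k(\theta)).$$
The asymptotic average inter-event time exists at $\theta$ when $\tau_-(\theta)=\tau_+(\theta)$. We ask when this holds, in terms of $\sigma$ and
$$\kappa:=\max(\|A\|,\|A_c\|)\,\|A_c^{-1}\|.$$

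## 3. A sufficient condition for convergence

We begin with the regularity of $\tau_s$, under a hypothesis weak enough to cover the high-gain loops of Section 5.

**Lemma 1** *(Analyticity of the inter-event time function).* Let $\ell=1/\|A_c^{-1}\|$. Suppose $\Lambda\ge\max(\|A\|,\ell)$ and $\sigma\Lambda/\ell\le1/4$. Then $\tau_s<0.46/\Lambda$, and $\tau_s$ and $\phi$ are analytic.

*Proof.* Let $\|x\|=1$ and $y=A_cx$. Put $e=E(\tau)y$ and $\dot x=e^{A\tau}y$. For $0<\tau\le0.46/\Lambda$, the exponential series gives
$$\|e^{A\tau}-I\|<0.585,\qquad\|E(\tau)/\tau-I\|<0.27.$$
Since $\sigma\le1/4$, at $\tau=0.46/\Lambda$ we have
$$\|e\|>0.73\cdot0.46\,\ell/\Lambda>4\sigma/3\ge\sigma/(1-\sigma).$$
Hence $\|e\|>\sigma\|x+e\|$, and an event occurs before this time.

In radians, the same bounds give
$$\angle(e,y)<0.274,\qquad\angle(\dot x,y)<0.625.\tag{3}$$
The $\tau$-derivative of $\frac12(\|e\|^2-\sigma^2\|x+e\|^2)$ is $z^T\dot x$, where $z=e-\sigma^2(x+e)$. At a zero of this function,
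$$z^T\dot x\ge\|e\|\|\dot x\|(\cos0.9-\sigma)>0.\tag{4}$$
So the zero in $(0,0.46/\Lambda]$ is unique and simple, and the implicit function theorem applies. ∎

**Theorem 2** *(Convergence for every initial state).* If $\sigma\kappa\le1/4$, then $\phi$ is an orientation-preserving analytic diffeomorphism of the circle, and $\tau_-(\theta)=\tau_+(\theta)$ for every $\theta$.

*Proof.* Apply Lemma 1 with $\Lambda=\max(\|A\|,\|A_c\|)$. Let $\Phi$ send the state at one event to the state at the next. It is homogeneous of degree one, so $\phi'\|\Phi\|^2=\det D\Phi$ at $x_\theta$. Also $D\Phi=G+\dot x\,\nabla\tau^T$, where $\tau$ is the inter-event time as a function of the state.

Differentiating $\|\Phi-x\|^2=\sigma^2\|\Phi\|^2$ gives $z^TD\Phi=e^T$. On $2\times2$ matrices, adj is linear and preserves norms, and $\operatorname{adj}(\dot x\,\nabla\tau^T)\dot x=0$. Multiplying on the right by $\operatorname{adj}(D\Phi)\dot x$ therefore yields
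$$(z^T\dot x)\det D\Phi=e^T\operatorname{adj}(G)\,\dot x.$$
We have $\|\operatorname{adj}(G)-I\|=\|EA_c\|<0.585$. With (3), the angle between $e$ and $\operatorname{adj}(G)\dot x$ is less than $0.274+2(0.625)<\pi/2$. By (4), $\phi'>0$.

By (2), $\phi$ has degree one, so it is a diffeomorphism. Either every orbit converges to a periodic orbit or $\phi$ is uniquely ergodic [11, Chapter 11]. In both cases the average converges, as observed in [4]. ∎

## 4. Divergent averages in families of unimodal maps

In this section we prove the form of the Hofbauer–Keller phenomenon that we need. It applies to any family with large, non-constant entropy, and it identifies limit points of the averages.

### 4.1 Preliminaries

Call a self-map $f$ of a compact interval $I$ *admissible* if it is $C^3$ and strictly concave, has its maximum at an interior point $c$, and satisfies
$$2f'f'''<3(f'')^2\quad\text{on }I.\tag{5}$$
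Thus $f''(c)\neq0$ and $f$ has negative Schwarzian derivative. Let $s(f)\in[1,2]$ be the exponential of its topological entropy.

If $s(f)>1$, then $f^2(c)<c<f(c)$, and concavity gives $f(u)>u$ on $(\min I,c]$. Hence the *core* $[f^2(c),f(c)]$ is invariant, every interior point of $I$ enters it, and it carries the full entropy.

Let $T_s(y)=1-s|y|$. A *periodic attractor* is a periodic orbit whose basin has non-empty interior. We use four known facts; see also [12].

- **(F1)** On $C^1$ unimodal maps, $s(f)$ is continuous in the $C^1$ topology [13, 14].
- **(F2)** If $s=s(f)>1$, there is a continuous non-decreasing map $\psi$ from the core onto $[1-s,1]$ with $\psi(c)=0$ and $\psi\circ f=T_s\circ\psi$ [13].
- **(F3)** For an admissible map restricted to its core, the immediate basin of each periodic attractor contains $c$ or an endpoint of the core [15].
- **(F4)** For such a map, almost every orbit accumulates at $c$ or converges to a periodic attractor [16, 17].

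Since $T_s$ is expanding, an orbit of $T_s$ that converges to a periodic orbit must land on it. Only countably many points do so. Consequently, $\psi$ is constant on any interval of points that converge to a periodic orbit of $f$.

Label a point $\mathsf L$ or $\mathsf R$ according as it lies weakly to the left or to the right of the turning point. For an integer $m\ge0$, consider the condition
$$s^{-1}+\dots+s^{-m}<s-1.\tag{6}$$
It holds for $m=0,1$ when $s\ge1.9$, and for any fixed $m$ when $s$ is close to 2.

The inverse branches of $T_s$ are $\chi_{\mathsf L}(y)=(y-1)/s$ and $\chi_{\mathsf R}(y)=(1-y)/s$. Put $\chi_s=\chi_{\mathsf R}\circ\chi_{\mathsf L}^m$. Under (6), for $y\in[0,1)$,
$$\chi_{\mathsf L}^i(y)\in(1-s,0)\quad(1\le i\le m),\qquad\chi_s(y)\in(0,1).\tag{7}$$
The map $\chi_s$ is an affine contraction with $\chi_s(0)>0$ and $\chi_s(1)<1$, so its fixed point $y_m$ lies in $(0,1)$. This is the only point of $[1-s,1]$ with itinerary $(\mathsf{RL}^m)^\infty$. Its orbit avoids $0$, $1$ and $1-s$.

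### 4.2 The divergence criterion

The next lemma uses the well-known expansion of the critical orbit with respect to the slope; compare [18].

**Lemma 3** *(Steering the turning point).* Let $\Sigma\subset[1.9,2]$ be a non-degenerate closed interval on which (6) holds. There is $n_0$ with the following property. For each $j\ge1$, some $s\in\Sigma$ satisfies $T_s^{n_0+j(m+1)}(0)=0$, and the $j(m+1)$ preceding iterates are non-zero with itinerary $(\mathsf{RL}^m)^j$.

*Proof.* Put $\xi_n(s)=T_s^n(0)$. We have $|\xi_3'|=2s-1\ge2.8$. By induction, for $n\ge3$ and wherever the derivatives exist,
$$|\xi_{n+1}'|\ge s|\xi_n'|-1\ge1.5|\xi_n'|.$$
Starting from $\Sigma_3=\Sigma$, define intervals $\Sigma_n$ on which $\xi_n$ is a monotone polynomial. If $\xi_n$ has no zero in the interior of $\Sigma_n$, let $\Sigma_{n+1}=\Sigma_n$. Otherwise, cut at the zero and keep the piece with the longer image.

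The length of $\xi_n(\Sigma_n)$ is multiplied by at least $1.5$ without a cut, and by at least $0.75$ with one. These lengths are bounded, so cuts must occur at two consecutive steps, say $n_0-1$ and $n_0$. Then $\xi_{n_0}$ takes both values $1$ and $0$ on $\Sigma$.

The function $s\mapsto\chi_s^j(0)$ is continuous with values in $(0,1)$. Hence it equals $\xi_{n_0}(s)$ at some $s\in\Sigma$, and (7) gives the claim. ∎

**Proposition 4** *(Almost-everywhere divergence).* Let $f_p$ be admissible maps of $I$ that depend $C^1$-continuously on $p$ in a compact interval. Let $g_p(u)$ be continuous in $(p,u)$. Suppose $s(p):=s(f_p)$ is non-constant and at least $1.9$. Consider those $m$ for which (6) holds at every $s(p)$.

1. The core of $f_p$ contains exactly one point with itinerary $(\mathsf{RL}^m)^\infty$. It has period $m+1$. Denote the mean of $g_p$ on its orbit by $\gamma_m(p)$.
2. For uncountably many $p$ and a.e. $u\in I$, each $\gamma_m(p)$ is a limit point of
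$$\bar g_n(p,u):=\frac1n\sum_{k<n}g_p(f_p^k(u)).$$

*Proof.* **Step 1: the periodic orbit.** The points with this itinerary form the non-empty compact interval $X=\psi^{-1}(y_m)$. The map $f_p^{2(m+1)}$ sends $X$ increasingly into itself.

Suppose $X$ is non-degenerate. This map has negative Schwarzian derivative, so it is not the identity. It therefore has a fixed point that attracts from at least one side. The map $\psi$ sends the immediate basin of this attractor into the orbit of $y_m$. By (F3), that orbit contains $0$, $1$ or $1-s$, a contradiction. This proves part 1.

Let $X_j(p)$ be the set of points in the core whose itinerary begins with $(\mathsf{RL}^m)^j$. The sets $\{(p,u):u\in X_j(p)\}$ are compact and decrease to the graph of the periodic point. Hence this point and $\gamma_m$ are continuous in $p$, and $X_j(p)$ shrinks to the point uniformly in $p$. Since $f_p^{i(m+1)}(X_j(p))\subset X_{j-i}(p)$, it follows that
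$$\delta_j:=\sup_p\sup_{u\in X_j(p)}|\bar g_{j(m+1)}(p,u)-\gamma_m(p)|\longrightarrow0.\tag{8}$$

**Step 2: if $0$ is periodic for $T_{s(p)}$, then a.e. orbit of $f_p$ enters $\psi^{-1}(0)$.** It suffices to consider orbits in the core, and we use (F4).

Suppose an orbit converges to a periodic attractor. This attractor also attracts $c$, by (F3) and because the endpoints of the core are iterates of $c$. So its image under $\psi$ is the orbit of $0$, and the image of the given orbit lands on $0$.

Suppose instead that the orbit accumulates at $c$. If $\psi^{-1}(0)=\{c\}$, then $c$ lies on a superattracting cycle and we are in the previous case. Otherwise $\psi^{-1}(0)$ is a neighborhood of $c$, because $f_p(u)=f_p(u')$ implies $|\psi(u)|=|\psi(u')|$. The orbit then enters this neighborhood.

**Step 3: category.** Let $\mathcal B$ be the set of $p$ at which $s$ is not locally constant. By (F1), it is non-empty, compact and without isolated points. For $i\ge1$, the set
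$$U_{m,i}=\Big\{p\in\mathcal B:\int_I|\bar g_n(p,u)-\gamma_m(p)|\,du<1/i\ \text{ for some }n\ge i\Big\}$$
is open in $\mathcal B$. We show that it is dense.

Any neighborhood of a point of $\mathcal B$ contains an interval $[p',p'']$ with $s(p')\ne s(p'')$. Apply Lemma 3 to an interval $\Sigma$ strictly between these two values, and let $s_j$ be the slope it gives for $j$. The largest $p_j\in[p',p'']$ with $s(p_j)=s_j$ belongs to $\mathcal B$.

By Step 2, almost every orbit of $f_{p_j}$ eventually consists of blocks of length $n_0+j(m+1)$, each ending with the word $(\mathsf{RL}^m)^j$. By (8), for a.e. $u$,
$$\limsup_{n}|\bar g_n(p_j,u)-\gamma_m(p_j)|\le\delta_j+\frac{2n_0\sup|g|}{n_0+j(m+1)}.$$
The number $n_0$ does not depend on $j$. So the reverse Fatou lemma gives $p_j\in U_{m,i}$ for large $j$.

By Baire's theorem, $\bigcap_{m,i}U_{m,i}$ is uncountable. For $p$ in this set and each $m$, a subsequence of $\bar g_n(p,\cdot)$ converges to $\gamma_m(p)$ in $L^1$. A further subsequence converges almost everywhere. ∎

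## 5. Divergence for every controllable plant

Under high gain, the angle map acts on a window of width $O(\sigma)$ around the slow eigendirection. After rescaling, it approaches a map that has the same form for all plants:
$$H_{b,\eta}(v)=v+b(1-v)S_\eta(v),\qquad S_\eta(v)=\sqrt{\frac{1+\eta^2}{v^2+\eta^2}}.$$

**Lemma 5** *(Properties of the limit map).* There are numbers $1<b_1<b_2<4$ and an interval $J=[v_-,v_+]$, with $0<v_-<1<v_+$, such that the following hold for all sufficiently small $\eta>0$ and all $b\in[b_1,b_2]$.

- (a) $H_{b,\eta}$ maps $J$ into its interior. On $J$ it has positive second derivative, satisfies (5), and has an interior critical point.
- (b) $s(H_{b,\eta}|_J)>1.9$, and its values at $b_1$ and $b_2$ differ.
- (c) $H_{b,\eta}(v)>v_-$ for all $v\ge1$.
- (d) The mean of $S_\eta$ on any orbit of period two in $J$ is less than $S_\eta(1)=1$.

*Proof.* For $v>0$, $H_{b,0}(v)=v-b+b/v$. Its minimum is $2\sqrt b-b$, attained at $\sqrt b$. Its derivatives satisfy
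$$H''=2b/v^3,\qquad 2H'H'''-3(H'')^2=-12b/v^4.$$
In the coordinate $v/(1+v)$, the maps with $b\in[1,4]$ form a smooth unimodal family on $[0,1]$. At $b=1$ the critical point is fixed, so $s=1$. At $b=4$ both branches are onto, so $s=2$. By (F1), there is an interval $[b_1,b_2]\subset(1,4)$ on which $s\ge1.92$, with $s(b_1)=1.92$ and $s(b_2)=1.98$.

Choose $0<v_-<2\sqrt{b_2}-b_2$ and $v_+>\max\{2,\max_bH_{b,0}(v_-)\}$. Then (a) holds for $\eta=0$. Every orbit in $(0,\infty)$ enters $J$, so (b) also holds for $\eta=0$. Both properties persist under $C^3$-small perturbations on $J$.

For $v\ge1$, put $b'=b\sqrt{1+\eta^2}$. Then $H_{b,\eta}(v)\ge v-b'+b'/v\ge2\sqrt{b'}-b'$, which gives (c).

For (d), let $\{v_1,v_2\}$ be the orbit and $S_i=S_\eta(v_i)$. Its two increments cancel, so $S_1v_1+S_2v_2=S_1+S_2$. The vectors $S_i\,(v_i,\eta)$ are distinct and have length $\sqrt{1+\eta^2}$. Their midpoint $\frac12(S_1+S_2)(1,\eta)$ is therefore strictly shorter. ∎

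**Theorem 6** *(Almost-everywhere divergence at small thresholds).* Let $(A,B)$ be a controllable planar plant. There are constants $\sigma_0,C,\rho>0$ such that, for every $\sigma\in(0,\sigma_0]$, uncountably many gains $K$ have the following properties.

1. $A_c$ is Hurwitz, (D) holds, and $\sigma\kappa\le C$.
2. $\tau_s$ and $\phi$ are analytic, and $\phi$ has topological entropy at least $\log1.9$.
3. $\tau_+(\theta)\ge(1+\rho)\,\tau_-(\theta)>0$ for a.e. $\theta$.

*Proof.* **Step 1: the gains.** The statement is invariant under orthogonal changes of state coordinates and rescaling of time. If $B$ has rank one, we may thus assume that its range is the second coordinate axis. By controllability, we may also assume that the first row of $A$ is $(a,1)$. If $B$ has rank two, set $a=0$. In either case, feedback can realize
$$A_c=\begin{bmatrix}a&1\\-\lambda w_0&-\lambda\end{bmatrix},\qquad\lambda=\frac{b\mu}{\sigma},\qquad\mu=w_0-a,\qquad b\in[b_1,b_2].$$
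Fix $w_0>|a|$ so large that Lemma 5 applies with $\eta=1/w_0$. All estimates below are for $\sigma\to0$ and are uniform in $b$.

The matrix $A_c$ has trace $a-\lambda<0$ and determinant $\lambda\mu>0$, so it is Hurwitz. Its norm is of order $\lambda$, and $\|A_c^{-1}\|=\|A_c\|/(\lambda\mu)$ is of order one. Thus $\sigma\kappa=O(1)$. Lemma 1 with $\Lambda=\ell/(4\sigma)$ shows that $\tau_s$ and $\phi$ are analytic and that $\tau_{\max}=O(\sigma)$.

The Lyapunov equation for $P=(p_{ij})$ reads
$$ap_{11}-w_0\lambda p_{12}=-\tfrac12,\qquad p_{12}-\lambda p_{22}=-\tfrac12,\qquad p_{11}+(a-\lambda)p_{12}-w_0\lambda p_{22}=0.$$
As a system in $(p_{11},\lambda p_{12},\lambda p_{22})$, its coefficients are affine in $1/\lambda$. It is non-singular at $1/\lambda=0$ because $\mu\ne0$. Hence $P$ and $PA_c$ are bounded. So is $PBK=PA_c-PA$, and (D) holds for small $\sigma$.

**Step 2: rescaling.** Parametrize directions by $x=(1,-w)^T$, where $w=w_0+\sigma w_0v/b$. Then $A_cx=(a-w,\ w_0\mu v)^T$. Write $\tau=\sigma t$ and
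$$q=\sigma^{-1}E(\sigma t)A_cx.$$
This vector is analytic in $(t,v,b,\sigma)$, also at $\sigma=0$, where $q=t\mu\,(-1,w_0v)^T$.

The triggering equation is $\|q\|=\|x+\sigma q\|$. At $\sigma=0$, its only positive root is $t=S_\eta(v)/\mu$, and this root is simple. Hence, for $v$ in any fixed compact interval, the first positive root is analytic in $(v,b,\sigma)$ near $\sigma=0$. The coordinate of the state at the next event is
$$H_b^\sigma(v)=v-\frac b{w_0}\cdot\frac{q_2+wq_1}{1+\sigma q_1}.$$
Consequently, on compact intervals of $v$,
$$H_b^\sigma\to H_{b,\eta}\ \text{ in }C^3,\qquad \mu\tau_s/\sigma\to S_\eta\ \text{ uniformly}.\tag{9}$$
For small $\sigma$, the maps $H_b^\sigma$ therefore satisfy (a) and (b) of Lemma 5. After the reflection $v\mapsto-v$, Proposition 4 applies on $J$, with $g=\tau_s$ and $m=0,1$.

**Step 3: the two means differ.** We claim that $\gamma_0\ge(1+\rho)\gamma_1$ for some $\rho>0$, all small $\sigma$ and all $b$. Otherwise, take a sequence with $\sigma\to0$ and $b$ convergent along which $\limsup\gamma_0/\gamma_1\le1$.

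The fixed points converge to $1$, the only fixed point of $H_{b,\eta}$. Along a subsequence, the orbits of period two converge to points $v_1,v_2$ that are exchanged by $H_{b,\eta}$. These lie weakly on opposite sides of its critical point. They are distinct, since a fixed critical point would force zero entropy. Now (9) and Lemma 5(d) give $\lim\gamma_0/\gamma_1>1$, a contradiction.

Thus, for uncountably many $b$, part 3 holds for almost every direction in $J$. It remains to treat the other directions.

**Step 4: there are at most two fixed directions.** At a fixed direction, $G(\tau)x=\alpha x$ with $|1-\alpha|=\sigma\alpha$. Stability forces $\alpha=1/(1+\sigma)$. Hence $\tau$ is a zero of
$$\det(G(\tau)-\alpha I)=\lambda\mu\det E(\tau)+(1-\alpha)\operatorname{tr}(E(\tau)A_c)+(1-\alpha)^2.$$
On $[0,\tau_{\max}]$, the second derivative of this function is $\lambda\mu(2+O(\sigma))>0$. So it has at most two zeros there.

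Moreover, $G(\tau)\ne\alpha I$. Otherwise $A_c=-(1-\alpha)E(\tau)^{-1}$ would have condition number $1+O(\sigma)$, whereas its condition number is of order $1/\sigma$. Each zero therefore gives at most one direction.

**Step 5: all directions but one enter $J$.** We work modulo $\pi$. At both endpoints of $J$, the displacement $\phi(\theta)-\theta$ points into $J$. So there is a fixed direction inside $J$ and another outside, and by Step 4 there are no others. On each of the two arcs between the outer fixed direction and $J$, orbits move monotonically towards $J$. They eventually enter $J$ or jump over it.

By (2), a jump starts and ends within angle $\arcsin\sigma$ of $J$. This region lies in a window $|v|\le V$, with $V$ independent of $\sigma$, on which (9) holds. For small $\sigma$, the outer fixed direction is not in this window, since $1$ is the only fixed point of $H_{b,\eta}$. By Lemma 5(c), no jump can start from the side $v>v_+$. An orbit thus jumps at most once and then enters $J$.

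Finally, $\phi$ is analytic and non-constant, so preimages of null sets are null. Part 3 therefore holds for a.e. $\theta$. ∎

Theorems 2 and 6 together determine the order of the critical condition number.

**Corollary 7** *(Optimal order).* Let $(A,B)$ be controllable and $\sigma\le\sigma_0$. Consider the gains satisfying (D) for which the average fails to exist for some initial state. The infimum of $\kappa$ over these gains lies in $[1/(4\sigma),\,C/\sigma]$. The same holds with "almost every" in place of "some".

## 6. Size of the oscillation

The constant $\rho$ in Theorem 6 may be small. We now show that the oscillation can be very large, and that divergence occurs at every threshold. Consider
$$A=0,\qquad B=I,\qquad K=A_c=-\operatorname{diag}(\varepsilon,1),\qquad0<\varepsilon\le\sigma/5.\tag{10}$$
Here $PBK=-I/2$, so (D) holds for every $\sigma\in(0,1)$.

### 6.1 The angle map

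Let $N(\theta)=\|A_cx_\theta\|=(\varepsilon^2\cos^2\theta+\sin^2\theta)^{1/2}$. The inter-event time is the positive root of
$$(1-\sigma^2)N^2\tau^2+2\sigma^2(\varepsilon\cos^2\theta+\sin^2\theta)\tau=\sigma^2.$$
It is analytic and even in $\theta$, and strictly decreasing on $[0,\pi/2]$. Its maximum is
$$\tau_{\max}=\tau_s(0)=\frac{\sigma}{(1+\sigma)\varepsilon}.$$
The next state is $x^+=((1-\varepsilon\tau)\cos\theta,\ (1-\tau)\sin\theta)^T$, and $\tau N=\sigma\|x^+\|$. Computing $\det[x_\theta\ \ x^+]$ gives
$$\phi(\theta)=\theta-D(\theta),\qquad\sin D=\beta N',\qquad\beta=\frac\sigma{1+\varepsilon},\qquad|D|<\frac\pi2.$$
Put $F=-\phi=D-\theta$ and $\bar\sigma=\sigma(1-\varepsilon)$. Note that $D'(0)=\bar\sigma/\varepsilon\ge4$.

**Lemma 8** *(Concavity and negative Schwarzian derivative).* For (10), $F''<0$ on $(0,\pi/2)$, and $F$ satisfies (5) on $[0,\pi/2)$.

*Proof.* Direct differentiation gives
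$$N''=\frac{\varepsilon^2}{N^3}-N,\qquad(N')^2=1+\varepsilon^2-N^2-\frac{\varepsilon^2}{N^2}.$$
Set
$$r=\frac\varepsilon{N^2},\quad q=\frac{\beta N}{\cos D},\quad d=D',\quad\omega=\tan^2D,\quad\Delta=1+3r^2-d^2.$$
Differentiating $\sin D=\beta N'$ three times, and using $N'/N=(\tan D)/q$, we obtain
$$d=q(r^2-1),\qquad D''=-\Delta\tan D,\qquad D'''=-d\Delta(1+3\omega)+\frac{12r^2\omega}{q}.$$
Since $\beta(1+\varepsilon)<1$,
$$\cos^2D>\beta^2\big((1+\varepsilon)^2-(N')^2\big)=\beta^2N^2(1+r)^2.$$
Thus $q<1/(1+r)$ and $|d|\le|r-1|$. It follows that $\Delta>0$, which proves concavity.

It remains to show that $\mathcal S:=F'F'''-\frac32(F'')^2$ is negative. We have
$$\mathcal S=d(1-d)\Delta(1+3\omega)+\frac{12(d-1)r^2\omega}{q}-\frac32\omega\Delta^2.$$
At $\theta=0$, $\omega=0$ and $d\ge4$, so $\mathcal S<0$. Elsewhere $\omega>0$, and there are three cases.

*Case $d\le0$.* All three terms are non-positive and the last is negative.

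*Case $d\ge1$.* Here $d\le r-1$. Substituting $1/q=(r^2-1)/d$ gives $\mathcal S=-d(d-1)\Delta+\omega W$, where
$$W=12r^2(r^2-1)\Big(1-\frac1d\Big)-\frac32\Big[(1+3r^2-d)^2-(d^2-d)^2\Big].$$
For fixed $r$, $W$ increases with $d\in[1,r-1]$. At $d=r-1$ it equals $-12r(r+1)^2<0$.

*Case $0<d<1$.* Here $r>1$ and $3<\Delta\le4r^2$. Hence $3d(1-d)\Delta\omega<\frac32\omega\Delta^2$, and
$$\mathcal S<(1-d)\,\frac{4r^2}{q}\,(dq-3\omega).$$
So it suffices to prove $dq\le3\omega$. This is the inequality $N^2(r^2-1)\le3(N')^2$, or equivalently
$$4\varepsilon r+2\varepsilon/r\le3+3\varepsilon^2.$$
It holds if $\varepsilon r\le1/2$. If $\varepsilon r>1/2$, then $\varepsilon\le\sigma/5$ would give
$$d\ge\beta\sqrt{\varepsilon r}\Big(r-\frac1r\Big)>\frac{5(1-4\varepsilon^2)}{2\sqrt2\,(1+\varepsilon)}>1,$$
contrary to the assumption of this case. ∎

### 6.2 Oscillation of the average

**Theorem 9** *(Large oscillation at every threshold).* Let $\sigma\in(0,1)$ and $\delta\in(0,1/5]$. For uncountably many $\varepsilon\in(0,\sigma^4/5)$, the system (10) satisfies, for a.e. $\theta$,
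$$\tau_-(\theta)=\frac2{1+\varepsilon},\qquad\tau_+(\theta)\ge(1-\delta)\,\tau_{\max}.$$
In particular, $\tau_+(\theta)>\sigma^{-3}\tau_-(\theta)$.

*Proof.* **Step 1: reduction to an interval.** We have $\tau_s(\theta^*)=1$ at $\theta^*=\arctan Y$, where $Y^2=\bar\sigma^2-\varepsilon^2$. The map $F$ vanishes at $0$ and $\theta^*$, and is positive between them. On $(\theta^*,\pi/2)$ we have $0<\phi(\theta)<\theta$, so orbits starting there enter $[0,\theta^*]$.

Also, $\phi$ is odd, $\tau_s$ is even, and preimages of null sets under $\phi$ are null. Whenever $\max F\le\theta^*$, it therefore suffices to study $F$ on $[0,\theta^*]$. By Lemma 8, $F$ is then admissible.

For $\theta\in(0,\theta^*)$, put $\zeta=(\tau_s-1)/(1-\varepsilon\tau_s)>0$. Then
$$\tan F=\zeta\tan\theta,\qquad\tau_s=\frac{1+\zeta}{1+\varepsilon\zeta},\tag{11}$$
and the triggering equation becomes
$$(1+\zeta)^2(\varepsilon^2+\tan^2\theta)=\bar\sigma^2(1+\tan^2F).\tag{12}$$

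**Step 2: a parameter with full entropy.** Suppose $F(\theta)=\theta^*$ for some $\theta\in(0,\theta^*)$. Then $\tan\theta=Y/\zeta$. Expanding (12) and applying the arithmetic-geometric mean inequality gives
$$\bar\sigma^2Y^2\ge\varepsilon^2\zeta^2+\frac{2Y^2}\zeta\ge3(\varepsilon^2Y^4)^{1/3}.$$
Thus $27\varepsilon^2<\sigma^8$. In particular, $\max F<\theta^*$ at $\varepsilon=\sigma^4/5$.

As $\varepsilon\to0$, we have $F(\theta)\to\arcsin(\sigma\cos\theta)-\theta$ on $(0,\pi/2)$, and $\theta^*\to\arctan\sigma<\arcsin\sigma$. So $\max F>\theta^*$ for small $\varepsilon$. Let $\varepsilon^*$ be the largest $\varepsilon<\sigma^4/5$ with $\max F=\theta^*$.

At $\varepsilon^*$ both branches are onto, so $s(F)=2$. For $\varepsilon\in(\varepsilon^*,\sigma^4/5]$, we claim that $s(F)<2$. Indeed, if $s(F)=2$, then (F2) gives $F^n(c)<c$ for all $n\ge2$. This is impossible, since $F^2(c)>0$ and $F(\theta)>\theta$ on $(0,c]$.

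**Step 3: the periodic means.** The fixed point to the right of $c$ has $\zeta=1$. By (11), $\gamma_0=2/(1+\varepsilon)$.

For $\varepsilon$ near $\varepsilon^*$, $F(c)/c\ge\lambda_0$ for some constant $\lambda_0>1$. By concavity, $F(\theta)\ge\lambda_0\theta$ on $[0,c]$. On an orbit with itinerary $(\mathsf{RL}^m)^\infty$, the $m$ points labelled $\mathsf L$ are therefore bounded by $c,\ c/\lambda_0,\ \dots,\ c/\lambda_0^{m-1}$. Since $\tau_s(0)=\tau_{\max}$, we can fix $m$ so that the mean of $\tau_s$ on any such orbit is at least $(1-\delta)\tau_{\max}$, uniformly for $\varepsilon$ near $\varepsilon^*$.

By (F1), choose $\varepsilon_1>\varepsilon^*$ so close to $\varepsilon^*$ that $s\ge1.9$ and (6) hold on $[\varepsilon^*,\varepsilon_1]$. Rescale $[0,\theta^*]$ to $[0,1]$ and apply Proposition 4. For uncountably many $\varepsilon\in(\varepsilon^*,\varepsilon_1]$ and a.e. $\theta$, it gives $\tau_-\le2/(1+\varepsilon)$ and $\tau_+\ge(1-\delta)\tau_{\max}$.

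**Step 4: the lower limit.** For $\varepsilon>\varepsilon^*$, the core is a compact subset of $(0,\theta^*)$. By (11), the partial sums of $\log\zeta$ along any orbit in the core are bounded. Since $\varepsilon\tau_s<1/2$, we have $\zeta<1/\varepsilon$. In this range, $(1+\zeta)/(1+\varepsilon\zeta)$ is a convex function of $\log\zeta$. Its tangent line at $\zeta=1$ gives $\tau_-\ge2/(1+\varepsilon)$.

Finally,
$$\frac{\tau_+}{\tau_-}\ge\frac45\cdot\frac{\sigma(1+\varepsilon)}{2(1+\sigma)\varepsilon}>\sigma^{-3}.\qquad∎$$

**Corollary 10** *(The ratio is unbounded for each threshold).* For every $\sigma\in(0,1)$ and $R>1$, there is a planar system satisfying (D), with analytic $\tau_s$, such that $\tau_+(\theta)\ge R\,\tau_-(\theta)$ for a.e. $\theta$.

*Proof.* Keep $B$ and $A_c$ as in (10), with $\varepsilon<\sigma^4/5$, and let $\tau_s,\tau_{\max}$ refer to (10). Replace $A$ by $-aI$ and $K$ by $A_c+aI$, where $a=(1-\nu)/\tau_{\max}$ and $\nu\in(0,1)$.

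Then $2PBK=-\operatorname{diag}(1-a/\varepsilon,\,1-a)$. Condition (D) holds because $0<a/\varepsilon<1+1/\sigma$ and $a<1$.

Now $E(\tau)=a^{-1}(1-e^{-a\tau})I$. So the angle map is unchanged, and the new inter-event time is $\tilde\tau=-a^{-1}\log(1-a\tau_s)$. Its maximum exceeds $\log(1/\nu)$. At the positive fixed point of $F$, we have $\tau_s<2$ and $a\tau_s<4/5$, so $\tilde\tau<10$.

Repeat Step 3 above with $g=\tilde\tau$. The ratio of the limits is then at least $\frac1{20}\log(1/\nu)$, which exceeds $R$ for small $\nu$. ∎

## 7. Examples

**Case 1.** Take $A=\begin{bmatrix}0&1\\-2&3\end{bmatrix}$ and $B=[0\ \ 1]^T$, a plant used in [4, 5]. The gains of Theorem 6 are
$$K=[\,2\ \ -3\,]-\frac{bw_0}{\sigma}\,[\,w_0\ \ 1\,]$$
for suitable $b\in(1,4)$. For the double integrator, the first term is omitted, which leaves an ordinary proportional-derivative controller. The constants for the double integrator are absolute. Hence $1/4$ in Theorem 2 cannot be replaced by an arbitrarily large number, even for small $\sigma$.

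**Case 2.** Take (10) with $\sigma=\delta=0.1$. Periodic sampling stabilizes this loop exactly when the period is below $2$. For the gains of Theorem 9, $\tau_{\max}>4545$. Along almost every trajectory, the average inter-event time falls below $2$ infinitely often and rises above $4000$ infinitely often. Whether event triggering outperforms the longest stabilizing period thus depends on when the measurement is stopped.

## 8. Conclusion

For planar linear systems under the relative threshold rule, the average inter-event time exists for every initial state when $\sigma\kappa\le1/4$. For each controllable plant and small $\sigma$, it can fail to exist almost everywhere once $\sigma\kappa$ exceeds a constant. Exponential stability and analyticity of the angle map do not prevent this failure, nor do they bound the ratio between the upper and lower limits. The exact critical value of $\sigma\kappa$ remains open, as does the corresponding question for the Lyapunov-based triggering rules of [4].
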